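\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
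\newtheorem{assumption}{Assumption}

\title{Dual Averaging Can Converge to Local Maxima\\ in Nonconvex Smooth Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual averaging is now known to reduce the gradient of a smooth non-convex function at essentially the rate of stochastic gradient descent. We ask which stationary points it finds. Randomly initialized gradient descent avoids strict saddles, and we show that dual averaging does not. For the usual step sizes of order $1/\sqrt t$, however small, there is a coercive $C^\infty$ function on the plane on which it converges to a nondegenerate local \emph{maximum} from every point of a prescribed ball. Among schedules with a concave and sublinear reciprocal, such examples exist for every smoothness constant exactly when the step sizes do not converge geometrically to a positive limit. The cause is a cancellation in the dependence of the iterates on the initial point. Analyticity of the objective, or one noisy gradient, rules these examples out. When the mixed partial derivatives are nonpositive, nothing can cancel and the comparison is reversed. Dual averaging then finds approximate second-order stationary points without injected noise, on a class where gradient descent can need a number of steps exponential in the dimension.
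\end{abstract}

\section{Introduction}

A small gradient is only part of what one wants from a non-convex optimizer, since saddle points and local maxima have small gradients too. For gradient descent (GD), a classical theorem supplies the rest: with small steps, the initial points from which it converges to a strict saddle form a set of measure zero \citep{Lee16,Lee19}.

Dual Averaging (DA) differs from GD in where it places the step size. From an initial point $\bw$, with gradients $\bg_i$ evaluated along their own trajectories, the two methods compute
\[
\bx^{\mathrm{GD}}_{t+1}=\bw-\sum_{i=1}^t\eta_i\bg_i,
\qquad
\bx^{\mathrm{DA}}_{t+1}=\bw-\eta_t\sum_{i=1}^t\bg_i .
\]
\citet{Liu25} proved that the stochastic version of DA, with $\eta_t$ of order $1/\sqrt t$, has average squared gradient norm $\mathcal O(1/T+\sigma\log T/\sqrt T)$ on smooth non-convex problems. Their analysis treats DA as GD on $f+\frac{\gamma_t}{2}\norm{\cdot-\bw}^2$, with $\gamma_t\to0$. Since the regularizer vanishes, one might expect DA to inherit the second-order behavior of GD as well. This leads to our question: \emph{does randomly initialized dual averaging avoid strict saddles?}

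The obstacle is that $\bw$ enters DA at every step, as the center of the regularizer. For GD, the Jacobian of an iterate with respect to $\bw$ is a product of invertible matrices. For DA it is a weighted \emph{average} of such products, one for each past time. An average can cancel, and then the random initialization is erased. If it cannot cancel, then the initialization acts as a new perturbation at every step. We show that both effects occur.

\paragraph{Our contribution.}
The answer to the question is no. For every schedule $\eta_t=1/(a+bt^p)$ with $a,b>0$ and $0<p<1$, we construct a smooth function on $\R^2$ on which DA, with exact gradients, converges to a nondegenerate local maximum from a ball of any prescribed radius. The smoothness constant can be arbitrarily small, so large steps play no role. This is one half of a dichotomy covering all schedules for which $1/\eta_t$ is concave and sublinear (Theorem~\ref{thm:main}).

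We then show that one noisy gradient restores saddle avoidance, and that nondegenerate local maxima of real analytic functions are avoided without any noise. Thus, for DA, the answer depends on whether $f$ is $C^\infty$ or analytic.

Finally, we prove a finite-time second-order guarantee for unmodified DA, with or without noise, on functions with nonpositive mixed partial derivatives (Theorem~\ref{thm:fast}). On one such function in dimension $d$, DA needs $\mathcal O(d\log^4d)$ steps, whereas GD needs $2^{d-2}$ steps for every choice of step sizes up to $1/L$.

\paragraph{Organization of the paper.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:max} contains the counterexample and the dichotomy. Section~\ref{sec:restore} gives the two avoidance results, and Section~\ref{sec:fast} the finite-time guarantee. Full proofs are in the Appendix.

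\section{Related work}\label{sec:related}

DA is due to \citet{Nesterov09}, and \citet{Xiao10} developed it for stochastic convex problems. Its form as regularized GD appears in \citet{JelassiD20}, and is an anchored iteration in the sense of \citet{Halpern67}. The closest work to ours is \citet{Liu25}. We use their descent inequality. Their guarantees concern gradient norms, and they remain valid on our counterexample.

Saddle avoidance from almost every initial point was proved for GD by \citet{Lee16}, and for several other first-order methods by \citet{Lee19}. \citet{Panageas19} and \citet{Musat26} treat varying step sizes. In these results a saddle is a fixed point of every update map, and the maps do not depend on the initial point. DA with decreasing steps has neither property. For methods with auxiliary variables, \citet{ONeill19} and \citet{Chae26} obtain avoidance after a one-time perturbation. Theorem~\ref{thm:noise} adapts their idea to DA, and Theorem~\ref{thm:main} shows that here the perturbation cannot be dropped. Avoidance by persistent noise goes back to \citet{Pemantle90}; see \citet{Qiu26} for a recent treatment. Convergence to local maxima or to repulsive points has been shown for SGD with multiplicative noise \citep{Ziyin22} and for stochastic subgradient methods on nonsmooth functions \citep{LiHu26}. Our example is smooth and noiseless.

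Finite-time escape guarantees for gradient methods usually rely on injected noise \citep{Ge15,Jin17}, or on noise that excites the directions of negative curvature \citep{Daneshmand18}. \citet{Du17} showed that with random initialization alone, GD can take exponential time. The function in Proposition~\ref{prop:gd} is a variant of theirs; what is new is the upper bound for DA. We are not aware of an earlier study of saddle avoidance for DA with decreasing steps.

\section{Problem Set-up}\label{sec:setup}

Given $f:\R^d\to\R$ and an initial point $\bx_1=\bw$, stochastic dual averaging (SDA) is
\begin{equation}\label{eq:DA}
\bx_{t+1}=\bw-\eta_t\sum_{i=1}^t\bg_i,\qquad \bg_i=\nabla f(\bx_i)+\bxi_i .
\end{equation}
We write DA for the case $\bxi_i=\bzero$. \citet{Liu25} take $\bw=\bzero$, which is \eqref{eq:DA} after a translation. We fix an auxiliary $\eta_0>0$, which does not affect the iterates, and put
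\[
\gamma_t:=\frac1{\eta_t}-\frac1{\eta_{t-1}},\qquad
\lambda_t:=\eta_t\gamma_t=1-\frac{\eta_t}{\eta_{t-1}} .
\]
With $f_t(\bx):=f(\bx)+\frac{\gamma_t}2\norm{\bx-\bw}^2$, the update can be written in two further ways:
\begin{equation}\label{eq:rec}
\bx_{t+1}=\bx_t-\eta_t\bigl(\nabla f_t(\bx_t)+\bxi_t\bigr)
=(1-\lambda_t)(\bx_t-\eta_{t-1}\bg_t)+\lambda_t\bw .
\end{equation}
Vector norms are Euclidean and matrix norms are operator norms. A \emph{strict saddle} is a stationary point whose Hessian has a negative eigenvalue. It is a \emph{nondegenerate local maximum} if the Hessian is negative definite. The following assumptions hold throughout.

\begin{assumption}[$L$-smoothness]\label{ass:smooth}
The function $f$ is $C^2$ and $\norm{\nabla^2f(\bx)}\le L$ for all $\bx$.
\end{assumption}

\begin{assumption}[Concave schedule]\label{ass:schedule}
The step sizes are positive and deterministic, $\gamma_1\ge\gamma_2\ge\cdots$, and $\gamma_t\to0$.
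\end{assumption}

This covers constant steps and $\eta_t=1/(a+bt^p)$ with $a,b>0$ and $0<p<1$, hence the deterministic schedules of \citet{Liu25}. It implies that $\eta_t$ is non-increasing, $\lambda_t\in[0,1)$, $t\eta_t\to\infty$ and $\sum_t\eta_t=\infty$.

\begin{assumption}[Additive noise]\label{ass:noise}
The $\bxi_t$ are independent random vectors that do not depend on $\bw$, with $\E\bxi_t=\bzero$ and $\E\norm{\bxi_t}^2\le\sigma^2$. They may be zero.
\end{assumption}

\section{Convergence to a local maximum}\label{sec:max}

In this section gradients are exact. The behavior of DA turns out to depend on the condition
\begin{equation}\label{eq:slow}
\limsup_{t\to\infty}\gamma_t^{1/t}=1 .
\end{equation}
Under Assumption~\ref{ass:schedule}, condition \eqref{eq:slow} fails exactly when $\eta_t$ converges geometrically to a positive limit. In particular, it holds whenever $\eta_t\to0$.

\paragraph{Main Challenges.}
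A nondegenerate maximum repels nearby trajectories, for DA as for GD. For a given center $\bw$ and a given late time, only one position leads to it. We must reach this position exactly, for all $\bw$ in an open set at once, although every step with a fixed center is a diffeomorphism. Even a single such trajectory is not obvious, because it has to end by moving uphill forever.

\paragraph{Dual Averaging on a Quadratic.}
Suppose that $\nabla f(\bx)=h(\bx-\bx^*)$ for a scalar $h$. By \eqref{eq:rec}, step $t$ sends $\bx^*+m(\bx^*-\bw)$ to $\bx^*+\Psi_t^h(m)(\bx^*-\bw)$, where
\[
\Psi^h_t(m):=(1-\lambda_t)(1-h\eta_{t-1})\,m-\lambda_t .
\]
Thus $m>0$ means that the iterate lies beyond $\bx^*$, as seen from $\bw$. The next lemma says that the regularizer can pull such an iterate up to a maximum, and that it always pulls it across a minimum.

\begin{lemma}\label{lem:scalar}
Assume \eqref{eq:slow} and let $0<\mu\le1/(2\eta_0)$.
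\begin{enumerate}
\item[(i)] There is a sequence $q_t>0$, defined for all $t$ with $\gamma_t<\mu$, that decreases strictly to $0$ and satisfies $q_{t+1}=\Psi_t^{-\mu}(q_t)$.
\item[(ii)] Every sequence that satisfies $m_{t+1}=\Psi_t^{\mu}(m_t)$ from some time on is eventually negative.
\end{enumerate}
\end{lemma}

We use this to build one trajectory that converges to a maximum.

\begin{lemma}\label{lem:one}
Assume \eqref{eq:slow}. There is an absolute constant $C_0$ with the following property. For every sufficiently small $\mu>0$, there are $f_\circ\in C_c^\infty(\R^2)$ and $\bw_\circ,\bx^*\in\R^2$ such that $\norm{\nabla^2f_\circ}\le C_0\mu$ everywhere and $\nabla f_\circ(\bx)=-\mu(\bx-\bx^*)$ near $\bx^*$. The DA iterates $\ba_t$ of $f_\circ$ from $\bw_\circ$ never equal $\bx^*$, and
\[
\ba_t=\bx^*+q_t(\bx^*-\bw_\circ)\quad\text{for all large }t .
\]
\end{lemma}

\paragraph{Dependence on the Initial Point.}
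Let $J_t:=\partial\bx_t/\partial\bw$, $H_t:=\nabla^2f(\bx_t)$ and $A_t:=I-\eta_{t-1}H_t$. Differentiating \eqref{eq:rec} gives
\begin{equation}\label{eq:J}
J_1=I,\qquad J_{t+1}=(1-\lambda_t)A_tJ_t+\lambda_tI ,
\end{equation}
and therefore
\begin{equation}\label{eq:avg}
J_{t+1}=\frac{\eta_t}{\eta_0}A_t\cdots A_1+\eta_t\sum_{k=1}^t\gamma_k\,A_t\cdots A_{k+1}.
\end{equation}
The weights in \eqref{eq:avg} sum to one. For small steps each $A_k$ is positive definite. However, a product of positive definite $2\times2$ matrices can equal $-I$ \citep{Ballantine68}, so the terms can cancel. We need them to cancel to one particular value.

\begin{lemma}\label{lem:steer}
Assume \eqref{eq:slow}, and let $0<\mu\le1/(2\eta_0)$ and $n_0\ge1$. There are $N>n_0$ and symmetric $2\times2$ matrices $H_1,\dots,H_{N-1}$, of norm at most $\mu$ and equal to zero for $t<n_0$, for which \eqref{eq:J} gives $J_N=-q_NI$.
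\end{lemma}

\begin{theorem}\label{thm:main}
Fix a schedule satisfying Assumption~\ref{ass:schedule}.
\begin{enumerate}
\item[(a)] Suppose that \eqref{eq:slow} holds. For all $L,R>0$ there is a coercive, $L$-smooth, $C^\infty$ function $f:\R^2\to\R$ with a nondegenerate local maximum $\bx^*$ such that DA converges to $\bx^*$ from every $\bw$ with $\norm{\bw}\le R$.
\item[(b)] Suppose that \eqref{eq:slow} fails. There is $L>0$ such that, for every $d$ and every $L$-smooth $f:\R^d\to\R$, the initial points from which DA converges to a strict saddle form a Lebesgue null set.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The details are in Appendix~\ref{app:max}. For (a), we replace $f_\circ$ near each of $\ba_1,\dots,\ba_{N-1}$ by a quadratic with the same gradient at that point and with the Hessian given by Lemma~\ref{lem:steer}. The trajectory from $\bw_\circ$ does not change, and $\bx_N$ becomes exactly affine in $\bw$ near $\bw_\circ$:
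\[
\bx_N(\bw)=\ba_N-q_N(\bw-\bw_\circ)=\bx^*+q_N(\bx^*-\bw).
\]
This is the position that leads to $\bx^*$ when the center is $\bw$. A dilation enlarges the neighborhood of $\bw_\circ$ without changing $L$. For (b), the late terms of \eqref{eq:avg} are too small to cancel the early ones, and an invariant cone argument applies.
\end{proof}

Given any distribution of the initial point, we can take $R$ so large that DA converges to the maximum with probability as close to one as we like. On the same function and with the same steps, if $\eta_1L<1$, GD converges to $\bx^*$ only from $\bx^*$ itself. Indeed, its updates are injective, fix $\bx^*$, and never increase $f$.

\begin{remark}[Dimension]
Adding $\frac\mu2y^2$ for each further coordinate $y$ gives convergence to a strict saddle in every dimension $d\ge2$, since $|y_{t+1}|\le(1-\mu\eta_t)|y_t|+\eta_t\gamma_t|y_1|$ forces $y_t\to0$. There is no example with $d=1$ and $\eta_0L\le1$. Suppose that $f'(w)<0$, and let $z$ be the first zero of $f'$ to the right of $w$. By \eqref{eq:rec} the iterates stay in $[w,z]$, whose only stationary point has $f''(z)\ge0$. If there is no such zero they stay in $[w,\infty)$. The case $f'(w)>0$ is symmetric.
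\end{remark}

\section{Conditions that restore avoidance}\label{sec:restore}

The example uses the fact that the initial point and the center of the regularizer move together. Randomness that separates them is enough to defeat it.

\begin{theorem}\label{thm:noise}
Let $\eta_0L\le1$ and $\gamma_1>0$, and suppose that $\bxi_1$ has a density. For every $\bw$, the probability that SDA converges to a strict saddle is zero.
\end{theorem}

With exact gradients, it therefore suffices to add one arbitrarily small random vector to the gradient sum at the start. The example also uses the freedom to modify $f$ near one point at a time. This freedom is essential.

\begin{theorem}\label{thm:analytic}
Let $\eta_0L\le1$ and $\gamma_1>0$, and suppose that $f$ is real analytic. The initial points from which DA converges to a nondegenerate local maximum form a Lebesgue null set.
\end{theorem}

\begin{proof}[Proof sketch]
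Fix such a maximum $\bx^*$. For each center $\bw$, exactly one position $\bz_2(\bw)$ at time $2$ leads to $\bx^*$, and it is analytic in $\bw$ on all of $\R^d$. If $\bz_2(\bw)=\bw-\eta_1\nabla f(\bw)$ held on a set of positive measure, it would hold everywhere. But DA cannot converge to $\bx^*$ when $f(\bw)<f(\bx^*)$. Appendix~\ref{app:restore} proves both theorems.
\end{proof}

\section{Fast escape without cancellation}\label{sec:fast}

We now turn to functions for which all terms of \eqref{eq:avg} have the same sign. In this section $\bw$ is uniform on an axis-parallel cube $W$ of side $r$, independently of the noise.

\begin{assumption}[Nonpositive mixed derivatives]\label{ass:sub}
The function $f$ has a finite infimum $f^*$ and an $M$-Lipschitz Hessian. There is a set $\Omega$ on which $\partial_i\partial_jf\le0$ for all $i\ne j$, and which almost surely contains the iterates from every $\bw\in W$.
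\end{assumption}

For $\Omega=\R^d$, the sign condition defines the smooth submodular functions \citep{Bach19}. Examples are $\sum_i\phi_i(y_i)+\sum_{i<j}\psi_{ij}(y_i-y_j)$ with arbitrary $\phi_i$ and convex $\psi_{ij}$. Their gradient flows are the cooperative systems of \citet{Hirsch85}, whose order-preserving property we use.

Fix $T\ge1$ with $\gamma_{3T}>0$, and define
\[
G:=\max_{\bw\in W}f(\bw)-f^*+\frac{\sigma^2}2\sum_{t=1}^{3T}\eta_t^2(L+\gamma_t),
\qquad
B:=\frac{d^2}{\lambda_{3T}}\left(1+\frac3r\sqrt{\frac{G}{\gamma_{3T}}}\right).
\]

\begin{lemma}\label{lem:product}
Let $\eta_0L\le1$ and let Assumption~\ref{ass:sub} hold. For $2\le t<k\le3T$,
\[
\E\norm{A_{k-1}\cdots A_t}\le B .
\]
\end{lemma}

The point is that the product may start at any time $t$. By \eqref{eq:J}, we have $J_t\ge\lambda_{t-1}I$ entrywise, however strongly the earlier steps have contracted. This floor plays a role similar to that of the uniform mixing in the fixed-share algorithm \citep{Herbster98}.

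\begin{theorem}\label{thm:fast}
Let $\eta_0L\le1$ and let Assumption~\ref{ass:sub} hold. Draw $\hat t$ uniformly from $\{T+1,\dots,2T\}$, independently of the run. For $\delta\in(0,1)$, put $\epsilon:=10\sqrt{G/(\delta T\eta_T)}$. With probability at least $1-\delta$, SDA satisfies
\[
\norm{\nabla f(\bx_{\hat t})}\le\epsilon
\quad\text{and}\quad
\nabla^2f(\bx_{\hat t})\succeq-12\log\Bigl(\frac{4B}\delta\Bigr)\max\Bigl\{\sqrt{3M\epsilon},\frac1{T\eta_T}\Bigr\}\,I .
\]
\end{theorem}

\begin{proof}[Proof sketch]
The descent inequality shows that the iterates move little during a typical window of time. The Hessian is then nearly constant on the window. A sufficiently negative eigenvalue would make the product of the $A_k$ exponentially large, which Lemma~\ref{lem:product} makes unlikely. See Appendix~\ref{app:fast}.
\end{proof}

For the schedule $\eta_t=1/(L+\sigma\sqrt t)$ of \citet{Liu25}, with $\sigma>0$ and the other parameters fixed, we get $\epsilon^2=\mathcal O(\log T/\sqrt T)$ and $\log B=\mathcal O(\log(dT))$. On this class, their first-order rate therefore comes with a second-order guarantee, without any lower bound on the noise. With exact gradients, the choice $\eta_t=1/(L(1+\sqrt{t/T}))$ gives $\epsilon^2=200LG/(\delta T)$. For fixed $\delta$, this matches the rate of perturbed GD \citep{Jin17} up to logarithms. Unperturbed GD has no comparable guarantee.

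\begin{proposition}\label{prop:gd}
Call $\bx$ \emph{good} if $\norm{\nabla f(\bx)}<1/4$ and $\nabla^2f(\bx)\succ-I/4$. There are absolute constants $L,M$ such that, for each $d\ge2$, some $f$ satisfies Assumptions~\ref{ass:smooth} and~\ref{ass:sub} with exact gradients and $W=[0,1/4]^d$, and has the following properties.
\begin{enumerate}
\item[(i)] For every $\bw\in W$ and all step sizes in $(0,1/L]$, none of the first $2^{d-2}$ iterates of GD is good.
\item[(ii)] For some $T=\mathcal O(d\log^4d)$, the output $\bx_{\hat t}$ of DA with $\eta_t=1/(L(1+\sqrt{t/T}))$ is good with probability at least $0.99$.
\end{enumerate}
\end{proposition}

\section{Conclusion, Limitations and Future Work}

DA and GD have nearly the same first-order guarantees, but at second order neither dominates the other. DA can converge to a local maximum from an open set of initial points, and it can pass a sequence of saddles exponentially faster than GD. Both facts come from the average \eqref{eq:avg}.

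\paragraph{Limitations and Future Work.}
The function in Theorem~\ref{thm:main}(a) is tuned to the schedule. It rules out a general avoidance theorem, and does not suggest that failure is typical. Theorem~\ref{thm:analytic} covers only nondegenerate maxima, and we do not know whether DA avoids all strict saddles of analytic functions. Theorem~\ref{thm:fast} needs the sign condition and additive noise. It would be useful to find other structures that prevent cancellation, for instance in low-rank factorization.

\begin{thebibliography}{99}
\small
\bibitem[Bach(2019)]{Bach19} F.~Bach. Submodular functions: from discrete to continuous domains. \emph{Mathematical Programming}, 175, 2019.
\bibitem[Ballantine(1968)]{Ballantine68} C.~S. Ballantine. Products of positive definite matrices. III. \emph{Journal of Algebra}, 10, 1968.
\bibitem[Chae and Kim(2026)]{Chae26} J.~Chae and D.~Kim. Understanding schedule-free methods in nonconvex optimization: Rate guarantees and escaping saddles. arXiv:2607.09167, 2026.
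\bibitem[Daneshmand et~al.(2018)]{Daneshmand18} H.~Daneshmand, J.~Kohler, A.~Lucchi, and T.~Hofmann. Escaping saddles with stochastic gradients. In \emph{ICML}, 2018.
\bibitem[Du et~al.(2017)]{Du17} S.~S. Du, C.~Jin, J.~D. Lee, M.~I. Jordan, B.~P\'oczos, and A.~Singh. Gradient descent can take exponential time to escape saddle points. In \emph{NeurIPS}, 2017.
\bibitem[Ge et~al.(2015)]{Ge15} R.~Ge, F.~Huang, C.~Jin, and Y.~Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. In \emph{COLT}, 2015.
\bibitem[Halpern(1967)]{Halpern67} B.~Halpern. Fixed points of nonexpanding maps. \emph{Bulletin of the AMS}, 73, 1967.
\bibitem[Herbster and Warmuth(1998)]{Herbster98} M.~Herbster and M.~K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32, 1998.
\bibitem[Hirsch(1985)]{Hirsch85} M.~W. Hirsch. Systems of differential equations that are competitive or cooperative II: Convergence almost everywhere. \emph{SIAM Journal on Mathematical Analysis}, 16, 1985.
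\bibitem[Jelassi and Defazio(2020)]{JelassiD20} S.~Jelassi and A.~Defazio. Dual averaging is surprisingly effective for deep learning optimization. arXiv:2010.10502, 2020.
\bibitem[Jin et~al.(2017)]{Jin17} C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade, and M.~I. Jordan. How to escape saddle points efficiently. In \emph{ICML}, 2017.
\bibitem[Lee et~al.(2016)]{Lee16} J.~D. Lee, M.~Simchowitz, M.~I. Jordan, and B.~Recht. Gradient descent only converges to minimizers. In \emph{COLT}, 2016.
\bibitem[Lee et~al.(2019)]{Lee19} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Mathematical Programming}, 176, 2019.
\bibitem[Li and Hu(2026)]{LiHu26} S.~Li and J.~Hu. Stochastic subgradient descent at sharply repulsive points: A bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777, 2026.
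\bibitem[Liu et~al.(2025)]{Liu25} T.~Liu, E.~M. Saad, W.~Kot{\l}owski, and F.~Orabona. Dual averaging converges for nonconvex smooth stochastic optimization. arXiv:2505.21394, 2025.
\bibitem[Mu\c{s}at and Boumal(2026)]{Musat26} A.-A. Mu\c{s}at and N.~Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.
\bibitem[Nesterov(2009)]{Nesterov09} Y.~Nesterov. Primal-dual subgradient methods for convex problems. \emph{Mathematical Programming}, 120, 2009.
\bibitem[O'Neill and Wright(2019)]{ONeill19} M.~O'Neill and S.~J. Wright. Behavior of accelerated gradient methods near critical points of nonconvex functions. \emph{Mathematical Programming}, 176, 2019.
\bibitem[Panageas et~al.(2019)]{Panageas19} I.~Panageas, G.~Piliouras, and X.~Wang. First-order methods almost always avoid saddle points: The case of vanishing step-sizes. In \emph{NeurIPS}, 2019.
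\bibitem[Pemantle(1990)]{Pemantle90} R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Annals of Probability}, 18, 1990.
\bibitem[Qiu et~al.(2026)]{Qiu26} J.~Qiu, B.~Ma, A.~Milzarek, and J.~Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov--Perron framework. arXiv:2608.03001, 2026.
\bibitem[Xiao(2010)]{Xiao10} L.~Xiao. Dual averaging methods for regularized stochastic learning and online optimization. \emph{JMLR}, 11, 2010.
\bibitem[Ziyin et~al.(2022)]{Ziyin22} L.~Ziyin, B.~Li, J.~B. Simon, and M.~Ueda. SGD can converge to local maxima. In \emph{ICLR}, 2022.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Missing Proofs in Section~\ref{sec:max}}\label{app:max}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
By \eqref{eq:slow} and monotonicity, $\gamma_t>0$ for all $t$.

(i) When $\gamma_t<\mu$, put $b_t:=\eta_t(\mu-\gamma_t)$ and $\bar q_t:=\gamma_t/(\mu-\gamma_t)$. Then $\Psi_t^{-\mu}(q)=q+b_t(q-\bar q_t)$, and the recursion is solved by
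\[
q_t:=\sum_{k\ge t}\bar q_k\,b_k\prod_{j=t}^k(1+b_j)^{-1}.
\]
The coefficients of the $\bar q_k$ are positive. They telescope to $1$, because $\sum_jb_j=\infty$. Since $\bar q_k$ is positive, non-increasing and tends to $0$, we get $0<q_t<\bar q_t$. Hence $q_{t+1}<q_t$ and $q_t\to0$.

(ii) Suppose that the recursion holds for $t\ge n$. Dividing it by $\eta_t$ gives $m_{t+1}/\eta_t=(1-\mu\eta_{t-1})m_t/\eta_{t-1}-\gamma_t$. With $p_t:=\prod_{k=n}^t(1-\mu\eta_{k-1})$, it follows that
\[
\frac{m_{t+1}}{\eta_tp_t}=\frac{m_n}{\eta_{n-1}}-\sum_{k=n}^t\frac{\gamma_k}{p_k}.
\]
If $\sum_k\gamma_k=\infty$, the last sum diverges because $p_k\le1$. Otherwise $\inf_k\eta_k>0$, so $p_k$ decays geometrically and the sum diverges by \eqref{eq:slow}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
We lead the iterate around a hook, so that it ends up moving toward its initial point. We then put a small hill in its way. Coordinates in the plane are $(u,v)$.

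\emph{Step 1: the hook.}
Fix a smooth injective unit-speed curve $\Gamma:[-2,\ell+2]\to\R^2$ with
\[
\Gamma(s)=(-s,0)\ \text{ for }|s|\le2,\qquad
\Gamma(s)=(10+\ell-s,0)\ \text{ for }|s-\ell|\le2 .
\]
It passes leftward through the origin, turns through the upper half-plane, and passes leftward through $\bz:=\Gamma(\ell)=(10,0)$. Let $s(\bx)$ be the parameter of the point of $\Gamma$ nearest to $\bx$. Fix $r\in(0,1/10)$ so small that $s(\cdot)$ is smooth on the $7r$-neighborhood $U$ of $\Gamma([0,\ell])$, and that
\begin{itemize}
\item $s(u,v)=-u$ within distance $7r$ of $\Gamma([0,1])$;
\item $s(u,v)=\ell+10-u$ within distance $7r$ of $\Gamma([\ell-1,\ell])$;
\item $s<\ell-1/2$ within distance $7r$ of $\Gamma([0,\ell-1])$.
\end{itemize}
In particular, $\bz$ is at distance at least $7r$ from $\Gamma([0,\ell-1])$.

Fix $\zeta\in C_c^\infty(U)$ equal to $1$ within distance $6r$ of $\Gamma([0,\ell])$. Fix a smooth $\phi$ with $\phi'(s)=-s$ for $|s|\le2$, with $\phi'(s)=s-\ell$ for $|s-\ell|\le2$, and with $\phi'<0$ on $(0,\ell)$. Put $F(\bx):=\zeta(\bx)\phi(s(\bx))$. For $s\in[0,\ell]$ we have $\nabla F(\Gamma(s))=\phi'(s)\Gamma'(s)$. The gradient flow of $F$ therefore runs along $\Gamma$ from $\Gamma(1)$ to $\Gamma(\ell-1)=(11,0)$ in finite time.

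\emph{Step 2: following the hook.}
Run DA on $\mu F$ from $\bw_\circ:=(-\varepsilon,0)$, and write $\ba_t=(u_t,v_t)$ for the iterates. We first take $\mu$ small, and then take $\varepsilon>0$ small depending on $\mu$.

Initially $\ba_t=\Gamma(s_t)$, where $s_{t+1}=\varepsilon+\mu\eta_t\sum_{i\le t}s_i$ as long as $s_1,\dots,s_t\le1$. Thus $s_t\ge\varepsilon$ and $s_{t+1}\ge\varepsilon\mu t\eta_t$. Since $t\eta_t\to\infty$, there is a first time $n_1$ with $s_{n_1}>1$. By \eqref{eq:rec}, $s_{n_1}\le1+\mu\eta_0$. Up to that time each $s_t$ is proportional to $\varepsilon$, so $n_1\to\infty$ as $\varepsilon\to0$.

From time $n_1$ on, we view the update
\[
\ba_{t+1}=\ba_t-\mu\eta_t\Bigl(\nabla F(\ba_t)+\frac{\gamma_t}{\mu}(\ba_t-\bw_\circ)\Bigr)
\]
as a perturbed Euler scheme for the gradient flow of $F$. Its steps are at most $\mu\eta_0$ and have an infinite sum. By the discrete Gronwall inequality, its error over the finite flow time of Step 1 is at most $C(\mu\eta_0+\gamma_{n_1}/\mu)$ once this quantity is small, where $C$ depends only on $\Gamma$ and $F$. With our choice of $\mu$ and $\varepsilon$, the iterates therefore stay within distance $r$ of $\Gamma([0,\ell-1])$ up to a time $n_2>n_1$ at which $\norm{\ba_{n_2}-(11,0)}\le r$.

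From time $n_2$ on, as long as $u_t>10$, we have $\nabla F(\ba_t)=(u_t-10,0)$, and so
\[
v_{t+1}=(1-\lambda_t)v_t,\qquad
\frac{u_{t+1}-10}{10+\varepsilon}=\Psi^\mu_t\Bigl(\frac{u_t-10}{10+\varepsilon}\Bigr).
\]
Here $u_t$ decreases and $|v_t|$ does not increase, so the formula for the gradient remains valid. By Lemma~\ref{lem:scalar}(ii), there is a first time $n>n_2$ with $u_n\le10$. Moreover $u_n\ge10-11\lambda_{n-1}$. Since $n>n_1$, taking $\varepsilon$ small ensures that
\begin{equation}\label{eq:arrival}
\norm{\ba_n-\bz}\le2r,\qquad\gamma_n<\mu,\qquad11q_n\le r/2 .
\end{equation}
Put $D:=\norm{\ba_n-\bw_\circ}\in[9,11]$ and $\be:=(\ba_n-\bw_\circ)/D$. The first coordinate of $\be$ is positive. For $n_2\le t<n$,
\begin{equation}\label{eq:behind}
D\inn{\ba_t-\ba_n}{\be}=(u_t-u_n)(u_n+\varepsilon)+(v_t-v_n)v_n>0 .
\end{equation}

\emph{Step 3: the hill.}
We now change the function without changing $\ba_1,\dots,\ba_n$. Choose $\nu\in(0,1)$ with $s(\ba_t)<\ell-\nu$ for all $t<n$. Fix a smooth $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define $\phi_\nu$ by $\phi_\nu(0)=\phi(0)$ and $\phi_\nu'(s)=\phi'(s)\chi((\ell-s)/\nu)$, and put $F_\nu(\bx):=\zeta(\bx)\phi_\nu(s(\bx))$. Since $|\phi'|\le\nu$ on $[\ell-\nu,\ell]$, the Hessian of $F_\nu$ is bounded independently of $\nu$. Its gradient equals that of $F$ at $\ba_1,\dots,\ba_{n-1}$, and vanishes at all points with $u\le10$ within distance $5r$ of $\bz$.

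Fix an even $\psi\in C^\infty(\R)$, supported in $[-1,1]$, with $\psi(y)=1-y^2/2$ for $|y|\le1/2$. For $\rho\in(0,r]$, put
\[
\bc_\rho:=\ba_n-\rho\be,\qquad
f^\rho(\bx):=\mu F_\nu(\bx)+\mu\rho^2\psi\bigl(\norm{\bx-\bc_\rho}/\rho\bigr).
\]
Then $f^\rho\in C_c^\infty(\R^2)$ and $\norm{\nabla^2f^\rho}\le C_0\mu$ for an absolute constant $C_0$. The second term is supported in a disc that lies within distance $4r$ of $\bz$ and in the half-plane $\inn{\bx-\ba_n}{\be}\le0$. The iterates before time $n_2$ are at distance at least $6r$ from $\bz$, and the others satisfy \eqref{eq:behind}. So the disc contains none of $\ba_1,\dots,\ba_{n-1}$, and DA on $f^\rho$ still reaches $\ba_n=\bc_\rho+\rho\be$ at time $n$.

\emph{Step 4: choosing the size of the hill.}
On the segment $\{\bc_\rho+y\be:0\le y\le\rho\}$ we have $\nabla F_\nu=\bzero$. There the update is $y\mapsto\Phi_t(y)$, where
\[
\Phi_t(y):=(1-\lambda_t)\bigl(y-\mu\eta_{t-1}\rho\,\psi'(y/\rho)\bigr)-\lambda_t(D-\rho).
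\]
For small $\mu$, this formula defines an increasing homeomorphism of $\R$, with $\Phi_t(0)<0$ and $\Phi_t(\rho)=\rho-\lambda_tD$. The sequence $y_t=(D-\rho)q_t$ solves $y_{t+1}=\Phi_t(y_t)$ as soon as it is at most $\rho/2$. Extend this solution backward to time $n$ using the maps $\Phi_t^{-1}$, and call the result $y_t(\rho)$. It is positive, because $\Phi_t(0)<0$. It is continuous in $\rho$, because on a compact subset of $(0,r]$ the extension can start from a common time.

By \eqref{eq:arrival}, $y_n(r)=(D-r)q_n<r$. For $\rho<\lambda_nD$ we have $\Phi_n(\rho)<0<y_{n+1}(\rho)$, and hence $y_n(\rho)>\rho$. So $y_n(\rho)=\rho$ for some $\rho\in(0,r)$. For this $\rho$, the inequality $\Phi_t(\rho)<\rho$ gives $0<y_t(\rho)\le\rho$ for all $t\ge n$. The DA iterates of $f^\rho$ are therefore $\bc_\rho+y_t(\rho)\be$ for $t\ge n$.

Take $f_\circ:=f^\rho$ and $\bx^*:=\bc_\rho$. The first coordinate of $\bx^*$ is less than $10$, so $\nabla f_\circ(\bx)=-\mu(\bx-\bx^*)$ near $\bx^*$. No iterate equals $\bx^*$. Finally, $(D-\rho)\be=\bx^*-\bw_\circ$, which gives the stated formula for large $t$.
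\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steer}]
\emph{Step 1: factoring the matrices near $-I$.}
Let
\[
B_1=\begin{pmatrix}2&3\\0&1/2\end{pmatrix},\qquad
B_2=\begin{pmatrix}1/2&0\\-3&2\end{pmatrix},\qquad
B_3(Q)=Q(B_2B_1)^{-1}.
\]
The matrix $B_2B_1$ has determinant $1$ and trace $-7$, so $B_3(-I)$ has determinant $1$ and trace $7$. For $Q$ in a small closed ball $\mathcal B$ around $-I$, each of the three matrices thus has two distinct positive eigenvalues. Each can be written as $V\Sigma V^{-1}$, with $\Sigma$ diagonal and positive, and with $V,\Sigma$ continuous in $Q$. Now $V\Sigma V^{-1}=(V\Sigma V^\top)(VV^\top)^{-1}$ is a product of two positive definite matrices. Since $Q=B_3(Q)B_2B_1$, we obtain
\[
Q=e^{S_6(Q)}\cdots e^{S_1(Q)},\qquad Q\in\mathcal B,
\]
with $S_j$ symmetric and continuous. Let $S>0$ bound all $\norm{S_j(Q)}$.

\emph{Step 2: reaching $-I$.}
Take $n\ge n_0$ large, and set $H_t=0$ for $t<n$. Then $J_n=I$. Put $\tau:=2S/\mu$. Starting at time $n$, form six consecutive blocks of times such that the sum $\tau_j$ of $\eta_{t-1}$ over block $j$ lies in $[\tau,\tau+\eta_0]$. Let $n'$ be the first time after the blocks. In block $j$, define the symmetric matrix $H_t$ by
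\[
I-\eta_{t-1}H_t=\exp\bigl(\eta_{t-1}S_j(Q)/\tau_j\bigr).
\]
The exponent has norm at most $\mu\eta_{t-1}/2\le1/4$, so $\norm{H_t}\le\mu$. We have $A_{n'-1}\cdots A_n=Q$, and every product of consecutive factors has norm at most $e^{6S}$. Unrolling \eqref{eq:J} gives
\[
\norm{J_{n'}(Q)-Q}\le2e^{6S}\sum_{t=n}^{n'-1}\lambda_t\le12e^{6S}(\tau+\eta_0)\gamma_n .
\]
For large $n$ this is less than the radius of $\mathcal B$. The continuous map $Q\mapsto-I+Q-J_{n'}(Q)$ then sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, and at that point $J_{n'}=-I$. We also take $n$ large enough that $\gamma_n<\mu$ and $q_n<1$.

\emph{Step 3: reaching $-q_NI$.}
From time $n'$ on, take $H_t=\mu I$. Then $J_t=-m_tI$, where $m_{n'}=1>q_{n'}$ and $m_{t+1}=\Psi^\mu_t(m_t)$. By Lemma~\ref{lem:scalar}(ii), there is a first $N>n'$ with $m_N\le q_N$. Since $m_{N-1}>q_{N-1}$,
\[
\Psi^{\mu}_{N-1}(m_{N-1})\le q_N=\Psi^{-\mu}_{N-1}(q_{N-1})<\Psi^{-\mu}_{N-1}(m_{N-1}).
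\]
Hence $\Psi^h_{N-1}(m_{N-1})=q_N$ for some $h\in[-\mu,\mu]$. Replacing $H_{N-1}$ by $hI$ gives $J_N=-q_NI$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Apply Lemma~\ref{lem:one} with a small $\mu$. Let $U^*$ be an open ball around $\bx^*$ on which $\nabla f_\circ(\bx)=-\mu(\bx-\bx^*)$. The distances $\norm{\ba_t-\bx^*}$ are positive, and eventually decrease strictly to zero. We can therefore choose $n_0$ such that, for $t\ge n_0$, the point $\ba_t$ equals $\bx^*+q_t(\bx^*-\bw_\circ)$, lies in $U^*$, and is strictly closer to $\bx^*$ than all earlier iterates.

Take $N$ and $H_1,\dots,H_{N-1}$ from Lemma~\ref{lem:steer}. If two of $\ba_1,\dots,\ba_{N-1}$ coincide, then both indices are below $n_0$ and both Hessians are zero. So each of these points is assigned a single quadratic
\[
P_t(\bx):=f_\circ(\ba_t)+\inn{\nabla f_\circ(\ba_t)}{\bx-\ba_t}+\tfrac12\inn{H_t(\bx-\ba_t)}{\bx-\ba_t}.
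\]
Let $U'\subset U^*$ be a closed ball around $\bx^*$ with radius strictly between $\norm{\ba_N-\bx^*}$ and $\norm{\ba_{N-1}-\bx^*}$. Fix a smooth $\omega$ that is supported in the unit disc and equals $1$ near the origin. Define
\[
f(\bx):=f_\circ(\bx)+\sum\omega\Bigl(\frac{\bx-\ba_t}{\varrho}\Bigr)\bigl(P_t(\bx)-f_\circ(\bx)\bigr)+\mu\Bigl(1-\omega\Bigl(\frac{\bx}{K}\Bigr)\Bigr)\norm{\bx}^2,
\]
where the sum is over the distinct points among $\ba_1,\dots,\ba_{N-1}$. We take $\varrho$ so small that the discs of radius $\varrho$ around them are disjoint and miss $U'$. We take $K$ so large that the last term vanishes on these discs and near $U'$.

The function $f$ is smooth and coercive. Each $P_t-f_\circ$ vanishes at $\ba_t$ together with its gradient, and has Hessian of norm at most $(C_0+1)\mu$. By Taylor's theorem and the product rule, $\norm{\nabla^2f}\le C_1\mu$, where $C_1$ is absolute and does not depend on $\varrho$ or $K$. We take $\mu\le L/C_1$ at the outset.

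For $t<N$ we have $f=P_t$ near $\ba_t$. By induction on $t$, for all $\bw$ in a small ball around $\bw_\circ$, the iterates of $f$ satisfy $\bx_t(\bw)=\ba_t+J_t(\bw-\bw_\circ)$ for $t\le N$. In particular, $\bx_N(\bw)=\bx^*+q_N(\bx^*-\bw)$. After shrinking the ball, this point lies in the interior of $U'$, where $f=f_\circ$. Since $q_t$ decreases, Lemma~\ref{lem:scalar}(i) now gives
\[
\bx_t(\bw)=\bx^*+q_t(\bx^*-\bw)\quad\text{for all }t\ge N,
\]
and so $\bx_t(\bw)\to\bx^*$.

Finally, for $c>0$ the function $\bx\mapsto c^2f(\bw_\circ+\bx/c)$ is also $L$-smooth. Its iterates from $c(\bw-\bw_\circ)$ are $c(\bx_t(\bw)-\bw_\circ)$. Taking $c$ large gives the radius $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Now $\gamma_k$ decays geometrically. By dominated convergence, we can choose $L\in(0,1/\eta_0)$ such that $\theta:=1-\eta_0L$ satisfies
\[
\sum_{k\ge1}\gamma_k(\theta^{-k}-1)\le\frac1{2\eta_0}.
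\]
Let $\bx_t,\bx_t'$ be the iterates from $\bw,\bw'$, and put $\bv_t:=\bx_t-\bx_t'$. Then $\bv_t=J_t(\bw-\bw')$, where $J_t$ is given by \eqref{eq:J} with $H_t$ the average of $\nabla^2f$ over the segment $[\bx_t',\bx_t]$. Put $\Pi_t:=A_t\cdots A_1$. Formula \eqref{eq:avg} reads
\[
J_{t+1}=\Pi_t\Bigl(I+\eta_t\sum_{k=1}^t\gamma_k(\Pi_k^{-1}-I)\Bigr).
\]
Since $\norm{A_k^{-1}-I}\le\theta^{-1}-1$, we have $\norm{\Pi_k^{-1}-I}\le\theta^{-k}-1$. Hence $\norm{\bv_{t+1}}\ge\frac12\theta^t\norm{\bw-\bw'}$. By \eqref{eq:rec},
\[
\norm{\bv_{t+1}-\bv_t+\eta_t(\nabla f(\bx_t)-\nabla f(\bx_t'))}
=\eta_t\gamma_t\norm{\bv_t-(\bw-\bw')}
\le\eta_t\gamma_t(1+2\theta^{-t})\norm{\bv_t}.
\]
As $\gamma_t\theta^{-t}\to0$, Lemma~\ref{lem:null} applies to the maps $\bw\mapsto\bx_t$.
\end{proof}

\subsection{Missing Proofs in Section~\ref{sec:restore}}\label{app:restore}

In both theorems, the hypotheses give $\eta_{t-1}L\le\eta_1L<1$ for $t\ge2$.

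\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Fix $\bw$ and $\bxi_2,\bxi_3,\dots$, and regard $\bx_t$ as a function of $\bxi_1$. For two values $\bxi_1,\bxi_1'$, the differences $\bv_t=\bx_t-\bx_t'$ satisfy $\bv_2=-\eta_1(\bxi_1-\bxi_1')$. For $t\ge2$, \eqref{eq:rec} gives $\norm{\bv_{t+1}}\ge(1-\lambda_t)(1-\eta_1L)\norm{\bv_t}$ and
\[
\bv_{t+1}-\bv_t+\eta_t(\nabla f(\bx_t)-\nabla f(\bx_t'))=-\eta_t\gamma_t\bv_t .
\]
By Lemma~\ref{lem:null}, the values of $\bxi_1$ that lead to a strict saddle form a null set. Independence and Fubini's theorem complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Nondegenerate maxima are isolated, hence countable, so it suffices to treat one of them. Translate it to $\bzero$, and write $\nabla f(\bx)=H\bx+\mathcal R(\bx)$ with $H=\nabla^2f(\bzero)\preceq-\kappa I$ and $\kappa>0$. Choose $\varrho>0$ such that $\mathcal R$ is holomorphic near the complex ball $\norm{\bx}\le\varrho$ and $\kappa/4$-Lipschitz on it.

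We use the Lyapunov--Perron method. Given $K>0$, take $n\ge2$ with $\gamma_n\le\kappa/4$ and $\gamma_nK\le\kappa\varrho/2$. For complex $\bw$ with $\norm{\bw}<K$, put $\mathcal N_t(\bx):=\mathcal R(\bx)+\gamma_t(\bx-\bw)$. The recursion \eqref{eq:rec} becomes $\bz_{t+1}=(I-\eta_tH)\bz_t-\eta_t\mathcal N_t(\bz_t)$. Since $\sum_t\eta_t=\infty$, a sequence $(\bz_t)_{t\ge n}$ in the ball solves it if and only if
\begin{equation}\label{eq:LP}
\bz_t=\sum_{k\ge t}\eta_k\prod_{j=t}^k(I-\eta_jH)^{-1}\,\mathcal N_k(\bz_k)\qquad\text{for all }t\ge n .
\end{equation}
We have $\sum_{k\ge t}\eta_k\prod_{j=t}^k(1+\eta_j\kappa)^{-1}=1/\kappa$. On the ball, $\mathcal N_k$ is bounded by $\kappa\varrho$ and is $\kappa/2$-Lipschitz. So the right side of \eqref{eq:LP} is a contraction, in the supremum norm, of the set of sequences in the ball. Its fixed point $\bz_t(\bw)$ is a uniform limit of Picard iterates. It is therefore holomorphic in $\bw$, and real for real $\bw$. As $\gamma_k\to0$, \eqref{eq:LP} also gives $\limsup_t\norm{\bz_t}\le\frac14\limsup_t\norm{\bz_t}$, so $\bz_t(\bw)\to\bzero$.

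For $t\ge2$, the map $\bx\mapsto\bx-\eta_{t-1}\nabla f(\bx)$ is an analytic diffeomorphism of $\R^d$. For real $\bw$ we can thus run \eqref{eq:rec} backward from $\bz_n(\bw)$ to a point $\bz_2(\bw)$, which is analytic in $\bw$. Any solution with center $\bw$ that tends to $\bzero$ eventually stays in the ball. It then agrees with $\bz_t(\bw)$, by uniqueness in \eqref{eq:LP} with a larger $n$. Hence $\bz_2(\bw)$ is the only position at time $2$ that leads to $\bzero$. In particular it does not depend on $K$ or $n$, and it is analytic on all of $\R^d$.

DA converges to $\bzero$ exactly when $\bw$ is a zero of the analytic map $\bz_2(\bw)-\bw+\eta_1\nabla f(\bw)$. This map is not identically zero. Indeed, Lemma~\ref{lem:descent} gives $f(\bx_t)\le f(\bw)$ for all $t$, and some $\bw$ has $f(\bw)<f(\bzero)$. The zero set of a nonzero analytic map on $\R^d$ is null.
\end{proof}

\subsection{Missing Proofs in Section~\ref{sec:fast}}\label{app:fast}

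By Lemma~\ref{lem:descent}, for each fixed $\bw\in W$,
\begin{equation}\label{eq:two}
\sum_{t=1}^{3T}\eta_t\E\norm{\nabla f_t(\bx_t)}^2\le2G,
\qquad
\gamma_t\E\norm{\bx_t-\bw}^2\le2G\quad\text{for }t\le3T .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Each $A_j$ has nonnegative entries, by Assumption~\ref{ass:sub} and $\eta_0L\le1$. By \eqref{eq:J} the same holds for each $J_j$, and $J_t\ge\lambda_{t-1}I$ entrywise. Consequently, entrywise,
\[
J_k\ge\lambda_{t-1}\prod_{j=t}^{k-1}(1-\lambda_j)\,A_{k-1}\cdots A_t
=\eta_{k-1}\gamma_{t-1}A_{k-1}\cdots A_t
\ge\lambda_{3T}A_{k-1}\cdots A_t .
\]
The $(i,j)$ entry of $J_k-I$ is the derivative of the $i$th coordinate of $\bx_k-\bw$ with respect to $w_j$. For fixed noise, integrate it in $w_j$ between two opposite faces of $W$. Averaging over the other coordinates and over the noise, and using \eqref{eq:two} on the faces, we get
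\[
\E(J_k)_{ij}\le1+\frac2r\sqrt{\frac{2G}{\gamma_{3T}}}\le1+\frac3r\sqrt{\frac G{\gamma_{3T}}} .
\]
The norm of a nonnegative matrix is at most the sum of its $d^2$ entries, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
If $G=0$, then $\bw$ is a global minimizer and the iterates do not move. Assume $G>0$, and put $\mathcal E:=G/(T\eta_T)=\delta\epsilon^2/100$ and $\Lambda:=\log(4B/\delta)\ge1$. Monotonicity of $\gamma_t$ gives $T\gamma_T\le1/\eta_T$, and hence $\eta_{3T}\ge\eta_T/3$. By \eqref{eq:two} and the definition of $G$,
\begin{equation}\label{eq:three}
\frac1T\sum_{t=T+1}^{3T}\E\norm{\nabla f_t(\bx_t)}^2\le6\mathcal E,
\qquad
\E\bigl[\gamma_{\hat t}^2\norm{\bx_{\hat t}-\bw}^2\bigr]\le2\mathcal E,
\qquad
\sigma^2\eta_T\le\frac{2\mathcal E}L .
\end{equation}
The first two bounds give $\E\norm{\nabla f(\bx_{\hat t})}^2\le16\mathcal E$. So $\norm{\nabla f(\bx_{\hat t})}\le\epsilon$ except with probability $0.16\delta$.

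Let $\tau^*:=\min\{(3M\epsilon)^{-1/2},T\eta_T\}$, and let $-\kappa$ be the smallest eigenvalue of $\nabla^2f(\bx_{\hat t})$. We must show that $\kappa\le12\Lambda/\tau^*$. If $\tau^*L<2$, this follows from $\kappa\le L$. Otherwise put $m:=\lfloor\tau^*/\eta_T\rfloor\le T$ and $\tau:=m\eta_T$. Then $\tau^*\ge\tau\ge\tau^*/2\ge1/L$.

Let $D:=\max_{0\le j<m}\norm{\bx_{\hat t+j}-\bx_{\hat t}}$. We apply Cauchy--Schwarz to the gradient terms of \eqref{eq:rec} and Doob's inequality to the noise terms. With \eqref{eq:three}, this gives
\[
\E D^2\le12\tau^2\mathcal E+8m\eta_T^2\sigma^2
\le12\tau^2\mathcal E+\frac{16\tau\mathcal E}L\le28\tau^2\mathcal E .
\]
So $D\le\tau\epsilon$ except with probability $0.28\delta$. Let $\Pi:=A_{\hat t+m-1}\cdots A_{\hat t}$. By Lemma~\ref{lem:product} and Markov's inequality, $2\norm{\Pi}\le e^\Lambda$ except with probability $\delta/2$. The three exceptional probabilities sum to less than $\delta$.

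Suppose that both bounds hold and that $\kappa>0$. As in the escape analysis of \citet{Jin17}, we compare with a frozen Hessian. The matrices $\bar A_k:=I-\eta_{k-1}\nabla^2f(\bx_{\hat t})$ are positive semidefinite, have norm $1+\eta_{k-1}\kappa\ge1$, and share a top eigenvector. Their product $\bar\Pi$ over the window therefore satisfies
\[
\|\bar\Pi\|=\prod_{k=\hat t}^{\hat t+m-1}(1+\eta_{k-1}\kappa)\ge e^{\kappa\tau/6},
\]
where we used $\eta_{k-1}\ge\eta_T/3$ and $\log(1+x)\ge x/2$ on $[0,1]$. Moreover, $\|A_k-\bar A_k\|\le\eta_TMD$ and $\tau MD\le M\tau^2\epsilon\le1/3$. Expanding the product gives
\[
\|\Pi-\bar\Pi\|\le\bigl((1+\eta_TMD)^m-1\bigr)\|\bar\Pi\|\le(e^{1/3}-1)\|\bar\Pi\|\le\tfrac12\|\bar\Pi\| .
\]
Hence $e^{\kappa\tau/6}\le2\norm{\Pi}\le e^\Lambda$, and $\kappa\le6\Lambda/\tau\le12\Lambda/\tau^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gd}]
Fix $\phi\in C_c^\infty(\R)$ with $\phi(y)=y^2/2$ on $[-2,2]$. Fix a smooth non-decreasing $\chi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[3/4,\infty)$. With the conventions $y_0=1$ and $y_{d+1}=0$, let
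\[
f(\by):=\sum_{i=1}^d\Bigl(\phi(y_i)^2+\bigl(1-2\chi(y_{i-1})\bigr)\phi(y_i)\Bigr).
\]
The Hessian is tridiagonal with uniformly bounded and Lipschitz entries. So we can take $L\ge1$ and $M$ to be absolute constants. Also $|f|=\mathcal O(d)$. On $\Omega:=[0,1]^d$,
\[
\partial_if(\by)=y_i^3+\bigl(1-2\chi(y_{i-1})\bigr)y_i-\chi'(y_i)y_{i+1}^2 ,
\]
and the mixed derivatives are nonpositive. For $\eta\le1/L$, the map $\by\mapsto\by-\eta\nabla f(\by)$ thus preserves the coordinatewise order on $\Omega$. It fixes $(0,\dots,0)$ and $(1,\dots,1)$, so it maps $\Omega$ into itself. Hence GD stays in $\Omega$, and by \eqref{eq:rec} so does DA when $\eta_0L\le1$. This verifies Assumption~\ref{ass:sub}.

(i) No $\by\in\Omega$ with $y_d\le1/2$ is good. To see this, take the first $i$ with $y_i<3/4$, so that $\chi(y_{i-1})=1$. If $y_i\ge1/2$, then $\partial_if\le y_i^3-y_i<-1/4$. If $y_i<1/2$, then $\partial_i^2f=3y_i^2-1<-1/4$.

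Let $t_i$ be the first time at which coordinate $i$ of GD exceeds $1/2$, and put $\tau_i:=\sum_{t<t_i}\eta_t$. Before time $t_i$, step $t$ multiplies this coordinate by at most $e^{\eta_t}$. If also $i\ge2$ and $t<t_{i-1}$, the factor is at most $e^{-\eta_t}$. There is nothing to prove if $t_d=\infty$. Otherwise $t_1<\dots<t_d$ and, with $\tau_0:=0$,
\[
\tfrac12<\tfrac14\,e^{-\tau_{i-1}}e^{\tau_i-\tau_{i-1}},\qquad\text{that is,}\qquad\tau_i>2\tau_{i-1}+\log2 .
\]
Therefore $t_d>L\tau_d>(2^d-1)\log2\ge2^{d-2}$.

(ii) Apply Theorem~\ref{thm:fast} with $\sigma=0$ and $\delta=0.01$. Here $G=\mathcal O(d)$, $T\eta_T=T/(2L)$ and $\gamma_{3T}\ge L/(4T)$. So $\epsilon=\mathcal O(\sqrt{d/T})$, and the bound on the negative curvature is $\mathcal O\bigl((d/T)^{1/4}\log(dT)\bigr)$. Both are below $1/4$ when $T=\lceil Cd\log^4d\rceil$ with a large absolute constant $C$.
\end{proof}

\subsection{Additional Helper Lemmas}

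The first lemma is the descent inequality of \citet{Liu25} in the form that we need.

\begin{lemma}\label{lem:descent}
If $\eta_0L\le1$, then for every fixed $\bw$ and every $n\ge0$,
\[
\E f_{n+1}(\bx_{n+1})+\frac12\sum_{t=1}^n\eta_t\E\norm{\nabla f_t(\bx_t)}^2
\le f(\bw)+\frac{\sigma^2}2\sum_{t=1}^n\eta_t^2(L+\gamma_t).
\]
\end{lemma}

\begin{proof}
The function $f_t$ is $(L+\gamma_t)$-smooth, and $\eta_t(L+\gamma_t)\le\eta_t(1/\eta_{t-1}+\gamma_t)=1$. By \eqref{eq:rec},
\[
\E f_t(\bx_{t+1})\le\E f_t(\bx_t)-\frac{\eta_t}2\E\norm{\nabla f_t(\bx_t)}^2+\frac{\sigma^2}2\eta_t^2(L+\gamma_t).
\]
Sum over $t$, using $f_{t+1}\le f_t$ and $f_1(\bx_1)=f(\bw)$.
\end{proof}

The second is the usual invariant cone argument of stable manifold theory. We state it for differences of trajectories, so that the saddle need not be a fixed point.

\begin{lemma}\label{lem:null}
Let $\eta_0L\le1$, and let $X_t:\R^d\to\R^d$ be maps defined for $t\ge2$. Suppose that there are $c_t>0$ and $\varepsilon_t\to0$ such that, for all $\bz,\bz'$, the differences $\bv_t:=X_t(\bz)-X_t(\bz')$ satisfy $\norm{\bv_t}\ge c_t\norm{\bz-\bz'}$ and
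\[
\norm{\bv_{t+1}-\bv_t+\eta_t\bigl(\nabla f(X_t(\bz))-\nabla f(X_t(\bz'))\bigr)}\le\eta_t\varepsilon_t\norm{\bv_t}.
\]
Then the set of $\bz$ for which $X_t(\bz)$ converges to a strict saddle is null.
\end{lemma}

\begin{proof}
Fix a strict saddle with Hessian $H$. Let $P$ be the orthogonal projector onto the span of the eigenvectors with negative eigenvalues, and let $\kappa$ be the smallest absolute value of these eigenvalues. Choose an open ball $U$ around the saddle on which $\norm{\nabla^2f-H}\le\kappa/16$. Countably many such balls cover all strict saddles. It therefore suffices to show that
\[
Z:=\{\bz:X_t(\bz)\in U\text{ for all }t\ge n\}
\]
is null whenever $n$ is so large that $\varepsilon_t\le\kappa/16$ for $t\ge n$.

For $\bz,\bz'\in Z$ and $t\ge n$, we have $\bv_{t+1}=(I-\eta_tH)\bv_t+\eta_t\be_t$ with $\norm{\be_t}\le\kappa\norm{\bv_t}/8$. Put $\varphi_t:=\norm{P\bv_t}-\norm{(I-P)\bv_t}$. If $\varphi_t>0$, then $\norm{\bv_t}\le2\norm{P\bv_t}$, and so
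\[
\varphi_{t+1}\ge\varphi_t+\eta_t\kappa\norm{P\bv_t}-2\eta_t\norm{\be_t}\ge\Bigl(1+\frac{\eta_t\kappa}2\Bigr)\varphi_t .
\]
Since $\sum_t\eta_t=\infty$ and $\bv_t$ is bounded, we must have $\varphi_n\le0$. Thus
\[
c_n\norm{\bz-\bz'}\le2\norm{(I-P)\bigl(X_n(\bz)-X_n(\bz')\bigr)}\qquad\text{for all }\bz,\bz'\in Z .
\]
So $Z$ is a Lipschitz image of a subset of the proper subspace $\ker P$, and it is null.
\end{proof}

\end{document}
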